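# Training Error Is No Easier Than Generalization Error in Linear Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two goals of improper learning in linear regression with a Gaussian design of unknown covariance: predicting the noiseless labels of the observed samples (training error) and predicting those of fresh samples (generalization error). The first is usually regarded as easier.

We show that the two are computationally equivalent, instance by instance. Measure both errors in units of the noise variance. Any algorithm with expected training error $\rho$ on $n$ samples yields a linear predictor that uses $n+4$ samples and whose generalization error $\mathcal E$ satisfies $\mathbb E[\mathcal E/(1+\mathcal E)]\le\rho+\varepsilon$. Predictions are computed with polynomially many calls to the algorithm, however ill-conditioned the covariance is. A matching reduction holds in the other direction.

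For sparse regression we deduce that any non-trivial guarantee implies the fast rate. If an efficient algorithm has training error $0.99$ on $n_0$ samples for every covariance, then another has error $O((n_0+\log n)/n)$ for every $n$, with sparsity and dimension smaller by one.

## 1 Introduction

We study how the difficulty of linear regression depends on where the predictions are evaluated.

The question arises from two concurrent lower bounds for sparse regression. Both start from sparse PCA with a negative spike, and both give evidence that efficient algorithms need about $k^2$ samples at sparsity $k$. Kelner, Koehler, Meka and Rohatgi [KKMR24] treat generalization error. Buhai, Ding and Tiegel [BDT24] treat training error, and they distinguish their result on the ground that training error can be easier to make small.

We use the following model, in which sparsity is optional.

**Model 1.1** (Linear regression with Gaussian design). An *instance* consists of an unknown positive semi-definite $\Sigma\in\mathbb R^{d\times d}$, an unknown $x^*\in\mathbb R^d$ and a known $\sigma>0$. A sample is $z=(a,y)$ with $y=\langle a,x^*\rangle+w$, where $a\sim N(0,\Sigma)$ and $w\sim N(0,\sigma^2)$ are independent. The instance is *$k$-sparse* if $x^*$ has at most $k$ non-zero entries. Its *signal-to-noise ratio* (SNR) is $\|x^*\|_\Sigma^2/\sigma^2$, where $\|x\|_\Sigma^2=x^\top\Sigma x$.

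Given $n$ samples with design matrix $A$, the *training error* of $\hat x\in\mathbb R^d$ is $\|A\hat x-Ax^*\|^2/(n\sigma^2)$. Its *generalization error* and *loss* are
$$\mathcal E(\hat x)=\frac{\|\hat x-x^*\|_\Sigma^2}{\sigma^2},\qquad \ell(\hat x)=\frac{\mathcal E(\hat x)}{1+\mathcal E(\hat x)}=1-\frac{\sigma^2}{\mathbb E_z(y-\langle a,\hat x\rangle)^2}.$$

There are good reasons to expect training error to be easier. Least squares always has expected training error at most $1$, even when it has learned almost nothing about $x^*$. Adding a vector from the kernel of $A$ leaves the training error unchanged, but can ruin the generalization error.

For non-Gaussian designs the two tasks do differ. Suppose that $a=0$ with probability $0.99$ and that $a$ is standard Gaussian otherwise. Least squares then has expected training error at most $0.01$ for every $n$. Yet a random dense $x^*$ of large norm cannot be learned from $n\ll d$ samples.

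**Question 1.2.** In Model 1.1, can efficient algorithms achieve small training error with fewer samples than they need for small generalization error?

We show that they save at most four samples.

**Results.** Our main result is a black-box reduction. It makes no structural assumption on $x^*$, and it uses the guarantee of the given algorithm only on the instance at hand.

**Theorem 1.3** (Main result, see Theorem 3.1). *Suppose that an algorithm has expected training error at most $\rho$ on $n$ samples from an instance with SNR at most $R$, where $R\ge2$. Then from $n+4$ samples one obtains an estimate $\hat x$ with*
$$\mathbb E\,\ell(\hat x)\le\rho+\varepsilon .$$
*Its prediction at a fresh covariate can be computed to within $\varepsilon\sigma$, with probability $1-\varepsilon$, using $\mathrm{poly}(d,1/\varepsilon,\log R)$ calls to the algorithm.*

The estimate is given by a procedure that computes its predictions. Its coordinates can also be written down in polynomial time if $\Sigma$ is known up to a polynomial factor, for example if its eigenvalues lie in $[d^{-O(1)},d^{O(1)}]$. We do not know how to write them down efficiently for arbitrary unknown $\Sigma$.

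Conversely, expected loss $\rho$ on $n$ samples gives expected training error $\rho+O(1/M)$ on $n+M$ samples (Theorem B.1). Training error $\rho$ therefore corresponds exactly to loss $\rho$, that is, to generalization error $\rho/(1-\rho)$. Guarantees that hold with high probability are also covered (Fact A.3).

Our second result concerns the target accuracy. [BDT24] ask how many samples efficient algorithms need for training error $0.01$. We show that it is enough to beat the trivial bound $1$ by any constant.

**Theorem 1.4** (Fast rate). *Fix $\gamma\in(0,1)$. Suppose that an algorithm has expected training error at most $1-\gamma$ on $n_0$ samples from every $(k+1)$-sparse instance in dimension $d+1$. Then for all $n,R\ge2$ there is an algorithm with expected training error*
$$O_\gamma\!\left(\frac{n_0+\log n}{n}\right)$$
*on $n$ samples from every $k$-sparse instance in dimension $d$ with SNR at most $R$. It uses $\mathrm{poly}(n,d,\log R)$ time and calls to the first algorithm.*

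In particular, a guarantee of the form $\sqrt{n_0/n}$ that holds for all covariances can always be accelerated to the rate above.

Finally, Theorem 1.3 turns lower bounds for generalization into lower bounds for training error with the exact constant. Under the hardness assumption of [BDT24], and for constant $R$, the best training error achievable in polynomial time from $o(\min(d,k^{2-\delta}))$ samples is $R/(1+R)-o(1)$ (Theorem C.2). This value is attained by shrinking the labels towards zero.

### 1.1 Relation to known comparisons and other reductions

The closest result we know is due to Barbier, Macris, Dia and Krzakala [BMDK17, Theorem 3.4]. They prove the relation $\rho=\mathcal E/(1+\mathcal E)+o(1)$ for the Bayes-optimal estimator, and they also study it for approximate message passing. Their setting is an isotropic design with a discrete product prior, in the proportional limit and for almost every noise level. We obtain the relation as an efficient reduction between arbitrary algorithms, at finite $n$, for every signal and every unknown covariance.

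Other comparisons concern particular estimators. Rosset and Tibshirani [RT17] compare the two errors for least squares and ridge regression. Chandrasekaran, Meka and Stavropoulos [CMS25] prove both kinds of guarantee for their algorithm on random supports.

Kelner, Koehler, Meka and Rohatgi [KKMR23] observe that a non-linear predictor can be projected onto linear functions when $\Sigma$ is known. Our main lemma performs such a projection when $\Sigma$ is unknown, from five samples. They also boost a variant of the Lasso by appending the current estimate as a new feature, and we borrow this device. Their boosting attenuates an error term proportional to the signal. To go below the error of a black box we need an additional step that trades samples for SNR.

Several other ingredients are classical:

- Estimating a linear coefficient by an average derivative goes back to Stoker [Sto86].
- Gradients of black boxes are simulated under a *known* Gaussian in [DMN18, DKKTZ23].
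- The smoothing effect of spherical means is a basic fact of harmonic analysis [Ste76].
- Rotating Gaussian samples is common in average-case reductions [BB20].
- Conditioning the covariates on the label is the viewpoint of inverse regression [Li91].

## 2 Technical overview

**Notation.** For $a$ in the range of $\Sigma$ let $|a|_*^2=a^\top\Sigma^+a$, and let $|a|_*=\infty$ otherwise. A fresh covariate has $\mathbb E|a|_*^2\le d$. We write $\mathrm{clip}_T$ for the projection onto $[-T,T]$. An algorithm for training error may output any $\hat\mu\in\mathbb R^n$ in place of $A\hat x$, since projecting $\hat\mu$ onto the column span of $A$ only reduces its error. Algorithms use real arithmetic, can sample Gaussians, and obey their time bounds on all inputs.

**From denoising to prediction.** Fix all inputs of the algorithm except one sample $z=(a,y)$, and let $\psi(z)$ be the residual that it assigns to this sample. Training error $\rho$ means that, on average, $\mathbb E(\psi(z)-w)^2\le\rho\sigma^2$.

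This does not directly give a predictor, because $\psi$ needs the label as input. It might, for example, know $\langle a,x^*\rangle$ only modulo $10\sigma$ and take the rest from $y$.

However, $w$ is a linear function of $z$. So the $L^2$ projection $\alpha y-\langle\beta,a\rangle$ of $\psi$ onto linear functions is at least as close to $w$ as $\psi$ is. A short calculation then shows that $\beta/\alpha$ has loss at most $\rho$.

**Projecting with five samples.** Computing this projection looks like a regression problem in dimension $d+1$, and we cannot generate samples for it without knowing $\Sigma$. But the projection has coefficient vector $\mathbb E\nabla\psi(z)$. Moreover, if $z_1,\dots,z_5$ are samples, then so is $\sum_iu_iz_i$ for every unit vector $u$.

We average $\nabla\psi$ over this four-dimensional sphere of samples. Differentiation multiplies the squared norm of the degree-$q$ Hermite component by $q$, while the averaging multiplies it by $O(q^{-2})$. The combined factor is at most $1$ for every $q$. Thus the error caused by using only five samples is no larger than the non-linear part of $\psi$, which was already counted in the training error. Second derivatives are controlled in the same way, so finite differences work even when $\psi$ is discontinuous.

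**Amplifying the signal.** Boosting stalls once the remaining signal is weaker than the noise, because the black box may then ignore it. We restore the SNR by merging $O(m)$ samples, with weights that depend on their labels, into one sample whose label has $m$ times the variance. The result is exactly a sample of another instance with the same support. Progress on that instance translates into progress on the original one.

## 3 Training-to-generalization reduction

We say that a procedure *represents* a random vector $\hat x$ *to accuracy* $\varepsilon$ if the following holds for every $\Lambda\ge1$ and every fixed $a$ with $|a|_*\le\Lambda$. On input $(a,\Lambda)$ it returns $\langle\hat x,a\rangle\pm\varepsilon\sigma$ with probability at least $1-\varepsilon$. The probability is over the samples and all coins.

**Theorem 3.1.** *Suppose that $\mathcal A$ has expected training error at most $\rho$ on $n$ samples from an instance with SNR at most $R$, where $R\ge2$. Let $\varepsilon\in(0,1)$.*

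1. *Given $n+4$ samples, one can represent to accuracy $\varepsilon$ a vector $\hat x$ with $\mathbb E\,\ell(\hat x)\le\rho+\varepsilon$. Each evaluation uses $\mathrm{poly}(\Lambda,1/\varepsilon,\log R)$ calls to $\mathcal A$ and polynomial additional time.*
2. *Given also $\Sigma_0\succeq0$ and $\kappa\ge1$ with $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$, one can output such a vector explicitly using $\mathrm{poly}(d,\kappa,1/\varepsilon,\log R)$ calls.*

The proof rests on a lemma about arbitrary functions, which we prove in Section 4.

**Lemma 3.2** (Linearization). *Consider an instance with $\sigma\ge1$. Let $\psi:\mathbb R^{d+1}\to[-T,T]$ be measurable, with $T\ge1$, and let $\varepsilon\in(0,1)$. There is a vector $\hat x$, determined by $\psi$, five samples and random coins, with*
$$\mathbb E\,\ell(\hat x)\le\sigma^{-2}\,\mathbb E_z(\psi(z)-w)^2+\varepsilon .$$
*Suppose that $\|x^*\|_\Sigma^2\le R$ with $R\ge 2$, and that $a$ is fixed with $|a|_*\le\Lambda$, where $\Lambda\ge1$. Then $\langle\hat x,a\rangle$ can be computed to within $\varepsilon$, with probability $1-\varepsilon$, using $\mathrm{poly}(T,\Lambda,1/\varepsilon,\log R)$ queries to $\psi$. The procedure does not use the value of $\sigma$.*

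**The reduction.** Choose units in which $\sigma=1$, and let $T=4/\varepsilon$.

1. Draw $i\in[n]$ uniformly and fix the coins of $\mathcal A$. Place $n-1$ of the samples in the input positions other than $i$.
2. For $z=(a,y)$, let $\hat\mu_i(z)$ be the $i$-th fitted value of $\mathcal A$ when $z$ is placed in position $i$. Set $\psi(z)=\mathrm{clip}_T(y-\hat\mu_i(z))$.
3. Apply Lemma 3.2 to $\psi$ and the remaining five samples, with parameter $\varepsilon/2$.

*Proof of Theorem 3.1.* We may assume $\rho\le1$. If $z$ is a fresh sample, then $\mathcal A$ receives $n$ independent samples, and $y-\hat\mu_i(z)-w=\langle a,x^*\rangle-\hat\mu_i(z)$. The mean square of this quantity, over $z$ and Step 1, is the expected training error. By Fact A.4,
$$\mathbb E(\psi(z)-w)^2\le\rho+2/T=\rho+\varepsilon/2 .$$
Applying Lemma 3.2 conditionally on Step 1 and averaging proves the first part.

For the second part, use the first with $\varepsilon'=\varepsilon/(3d\kappa)$. Each column of $\Sigma_0^{1/2}$ has $|\cdot|_*\le1$. Evaluating at these columns gives a vector $t$ such that $\|t-\Sigma_0^{1/2}\hat x\|\le\varepsilon'\sqrt d$, except with probability $d\varepsilon'$. Output $x'=(\Sigma_0^{1/2})^+t$. On the same event, $\|x'-\hat x\|_\Sigma\le\varepsilon'\sqrt{d\kappa}$. The loss lies in $[0,1]$ and is $1$-Lipschitz with respect to $\|\cdot\|_\Sigma$. Hence
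$$\mathbb E\,\ell(x')\le\rho+\varepsilon'+d\varepsilon'+\varepsilon'\sqrt{d\kappa}\le\rho+\varepsilon.\qquad\square$$

## 4 Linearizing a black box from five samples

We first prove the analytic statement in standard Gaussian coordinates.

**Lemma 4.1.** *Let $f:\mathbb R^p\to[-T,T]$ be measurable. Let $g\in\mathbb R^p$ and $B\in\mathbb R^{5\times p}$ have independent standard Gaussian entries, and let $u$ be uniform on the unit sphere of $\mathbb R^5$. Put $\Phi(v)=\mathbb E_uf(B^\top u+v)$. There is a random vector $G=G(B)\in\mathbb R^p$ such that, for all fixed $c,v\in\mathbb R^p$,*
$$\mathbb E\|G-c\|^2\le\mathbb E\big(f(g)-\langle c,g\rangle\big)^2,\tag{4.1}$$
$$\mathbb E\big(\Phi(v)-\Phi(0)-\langle G,v\rangle\big)^2\le T^2\|v\|^4.\tag{4.2}$$

*Proof.* Let $\phi$ be square-integrable under the standard Gaussian, with Hermite components $\phi_q$. Write $S\phi=\mathbb E_u\phi(B^\top u)$. For unit vectors $u,u'$, the vectors $B^\top u$ and $B^\top u'$ are standard Gaussians with correlation $\langle u,u'\rangle$. By Fact A.1,
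$$\mathbb E(S\phi)^2=\sum_qc_q\|\phi_q\|^2,\qquad c_q=\mathbb E\langle u,u'\rangle^q,$$
where $u,u'$ are independent and uniform. The inner product has density $\frac34(1-t^2)$ on $[-1,1]$. Hence $c_q=\frac{3}{(q+1)(q+3)}$ for even $q$, and $c_q=0$ for odd $q$. In particular, $S$ is a contraction.

If $\phi$ is smooth with bounded first and second derivatives, Fact A.1 now gives
$$\mathbb E\|S\nabla\phi\|^2=\sum_{q\ge1}q\,c_{q-1}\|\phi_q\|^2=\sum_{q\text{ odd}}\frac{3}{q+2}\|\phi_q\|^2\le\|\phi\|^2,\tag{4.3}$$
$$\mathbb E\|S\nabla^2\phi\|_F^2=\sum_{q\ge2}q(q-1)c_{q-2}\|\phi_q\|^2=\sum_{q\text{ even}}\frac{3q}{q+1}\|\phi_q\|^2\le3\|\phi\|^2.\tag{4.4}$$

Suppose first that $f$ is such a function, and set $G=S\nabla f$. Applying (4.3) to $f-\langle c,\cdot\rangle$ gives (4.1). By Taylor's formula,
$$\Phi(v)-\Phi(0)-\langle G,v\rangle=\int_0^1(1-t)\,v^\top S\big[\nabla^2f(\cdot+tv)\big]v\,dt .$$
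Every translate of $f$ has norm at most $T$. By (4.4) and Minkowski's inequality, the right side has $L^2$ norm at most $\frac{\sqrt3}2T\|v\|^2$. This gives (4.2).

For general $f$, let $f_\tau$ be its convolution with $N(0,\tau^2I)$. Then $|f_\tau|\le T$, the derivatives of $f_\tau$ are bounded, and $f_\tau\to f$ almost everywhere as $\tau\to0$. By dominated convergence, $f_\tau(\cdot+v)\to f(\cdot+v)$ in Gaussian $L^2$ for each $v$. By (4.3), $S\nabla f_\tau$ converges in $L^2$ to some $G$. Since $S$ is a contraction, both inequalities pass to the limit. If $f$ depends on further randomness independent of $B$, we take the limit jointly in that randomness and $B$. $\square$

*Proof of Lemma 3.2.* Write $\Sigma=UU^\top$ with $U$ of full column rank, and define
$$W(g',g'')=\big(Ug',\ \langle x^*,Ug'\rangle+\sigma g''\big).$$
This injective linear map sends a standard Gaussian vector to a sample. For $v=(a,t)$ with $|a|_*<\infty$, put
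$$|v|^2:=\|W^{-1}v\|^2=|a|_*^2+(t-\langle x^*,a\rangle)^2/\sigma^2 .$$
Let $Z$ be the matrix whose rows are the five samples. Apply Lemma 4.1 to $f=\psi\circ W$, with the preimages of these samples as the rows of $B$. Define $\alpha\in\mathbb R$ and $\beta$ in the range of $\Sigma$ by
$$\lambda(a,t):=\langle G,W^{-1}(a,t)\rangle=\alpha t-\langle\beta,a\rangle .$$
The map $W$ is used only in the analysis.

For a fresh sample, $\lambda(z)-w=(\alpha-1)w+\langle\alpha x^*-\beta,a\rangle$. Since $w$ is linear in $W^{-1}z$, (4.1) shows that
$$\Delta:=(\alpha-1)^2+\|\alpha x^*-\beta\|_\Sigma^2/\sigma^2\quad\text{satisfies}\quad\mathbb E\Delta\le\sigma^{-2}\,\mathbb E_z(\psi(z)-w)^2.\tag{4.5}$$
Taking $c=0$ in (4.1) also gives $\mathbb E\|G\|^2\le T^2$.

**Probing $\lambda$.** Let $v$ be fixed with $|v|\le V$, and let $\eta\in(0,1)$. Put $h=\eta/(3TV)$ and $N=\lceil(3T/\eta)^4\rceil$. With independent uniform unit vectors $u_1,\dots,u_N$, compute
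$$\hat\lambda(v)=\frac1{hN}\sum_{i=1}^N\big[\psi(Z^\top u_i+hv)-\psi(Z^\top u_i)\big].$$
Each summand is bounded by $2T$. So (4.2) and the bias-variance decomposition give
$$\mathbb E\big(\hat\lambda(v)-\lambda(v)\big)^2\le h^{-2}\big(T^2h^4V^4+4T^2/N\big)\le\eta^2V^2.\tag{4.6}$$

**The estimate.** We have $|(0,1)|=1/\sigma\le1$. Compute $\hat\alpha=\hat\lambda(0,1)$ once, with $V=1$ and $\eta=\varepsilon^2/32$. By (4.6), the event $E_1=\{|\hat\alpha-\alpha|\le\varepsilon/16\}$ fails with probability at most $\varepsilon/4$. Set $\hat x=\beta/\alpha$ if $\hat\alpha\ge\varepsilon/4$ and $\alpha\neq0$. Otherwise set $\hat x=0$.

In the first case,
$$\Delta=(\alpha-1)^2+\alpha^2\mathcal E(\hat x)\ge\min_{s\in\mathbb R}\big[(s-1)^2+s^2\mathcal E(\hat x)\big]=\ell(\hat x).$$
In the second case, $E_1$ implies $\alpha\le5\varepsilon/16$. Then $\ell(\hat x)\le1\le\Delta+2\alpha\le\Delta+5\varepsilon/8$. Altogether $\mathbb E\,\ell(\hat x)\le\mathbb E\Delta+\varepsilon$, and (4.5) proves the first claim.

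**Evaluation.** If $\hat\alpha<\varepsilon/4$, return $0$. Otherwise we search for the root $t^*=\langle\hat x,a\rangle$ of $t\mapsto\lambda(a,t)=\alpha(t-t^*)$. Let
$$D=16T\Lambda/\varepsilon^2,\qquad K_j=(7/8)^j(\Lambda\sqrt R+D),\qquad t_0=0,$$
and let $J$ be the first index with $K_J\le\varepsilon$. For $j=0,\dots,J-1$:

1. Compute $\hat\lambda(a,t_j)$ with $V=3DK_j/\varepsilon$ and a value $\eta$ fixed below. Let $s_j\in\{\pm1\}$ be its sign.
2. Let $t_{j+1}$ be the multiple of $K_j/8$ nearest to $t_j-s_jK_j/4$.

Return $t_J$.

For the analysis put $\mu=\langle x^*,a\rangle$, so that $|\mu|\le\Lambda\sqrt R$. The event $E_2=\{\|G\|\le2T/\varepsilon\}$ fails with probability at most $\varepsilon/4$. On $E_1\cap E_2$ we have $\alpha\ge\varepsilon/8$ and
$$|\mu-t^*|=|\lambda(a,\mu)|/\alpha\le\|G\|\Lambda/\alpha\le D .$$

Let $\mathcal T_j$ be the set of multiples of $K_j/7$ within distance $K_j+D$ of $\mu$. This set is deterministic, and for $j<J$ it has at most $29D/\varepsilon$ elements. Each $t\in\mathcal T_j$ satisfies $|(a,t)|\le\Lambda+K_j+D\le3DK_j/\varepsilon$.

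Imagine running Step 1 of round $j$ at every $t\in\mathcal T_j$. Let $E_3$ be the event that, for every $j<J$, all these estimates have error less than $\varepsilon K_j/16$. By (4.6),
$$\mathbb P(E_3\text{ fails})\le J\cdot\frac{29D}{\varepsilon}\cdot\Big(\frac{48D\eta}{\varepsilon^2}\Big)^2 .$$
This is at most $\varepsilon/2$ for some $\eta=1/\mathrm{poly}(D,J,1/\varepsilon)$.

On $E_1\cap E_2\cap E_3$ we show by induction that $|t_j-t^*|\le K_j$. This holds for $j=0$. If it holds for $j$, then $t_j\in\mathcal T_j$, because $t_j$ is a multiple of $K_j/7$. Either $|t_j-t^*|<K_j/2$, or $|\lambda(a,t_j)|\ge\varepsilon K_j/16$ and $s_j$ is the sign of $t_j-t^*$. In both cases $t_j-s_jK_j/4$ is within $3K_j/4$ of $t^*$. Rounding adds at most $K_j/16$, which completes the induction.

Hence $|t_J-t^*|\le\varepsilon$ with probability at least $1-\varepsilon$. Since $J=O(\log(DR/\varepsilon))$, the number of queries is as claimed. $\square$

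## 5 Fast rate reduction

In this section we prove Theorem 1.4. Let $\mathcal A$ be the algorithm in its hypothesis, and choose units in which $\sigma=1$. We first assume that the predictions of Lemma 3.2 are computed exactly, and we remove this assumption at the end.

**Lemma 5.1** (Amplification). *Let $(b,r)$ be a sample from an instance with covariance $\Gamma$, regression vector $x$ and noise level $1$. Let $s^2=\mathbb Er^2$ and $m\ge1$. Define the amplified law by drawing $r'\sim N(0,ms^2)$ and then drawing $b'$ from the law of $b$ given $r=r'$.*

1. *The amplified law is an instance with covariance $\Gamma'\succeq\Gamma$, regression vector $\sigma'^2x$, and noise level $\sigma'$ given by*
$$\sigma'^{-2}=1-s^{-2}+(ms^2)^{-1}\in[1/m,1].$$
2. *One can sample from it exactly, without knowing $\Gamma$, $x$ or $s$, using at most $13m$ original samples in expectation.*

*Proof.* Write $b=cr+\xi$, where $\xi$ is a centered Gaussian independent of $r$. Then $b'=cr'+\xi$, so the amplified law is centered Gaussian and $\Gamma'\succeq\Gamma$. Its density relative to the original law is proportional to $\exp((1-1/m)r^2/(2s^2))$. The conditional density of its label given $b$ is therefore proportional to
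$$\exp\Big(-\frac{(r-\langle x,b\rangle)^2}2+\frac{(1-1/m)r^2}{2s^2}\Big).$$
Completing the square proves the first part.

For the second part, let $r'$ be $\sqrt m$ times the label of one sample. Draw further samples $(b_i,r_i)$ until there are at least two and $\sum_ir_i^2\ge r'^2$. Using only the labels, choose a unit vector $u$ with $\sum_iu_ir_i=r'$. Output $(\sum_iu_ib_i,r')$. Given all labels, $\sum_iu_ib_i=cr'+\sum_iu_i\xi_i$, and the last sum has the law of $\xi$.

Each $r_i^2$ exceeds $s^2/4$ with probability more than $1/2$. The expected number of samples used is thus at most $3+2\,\mathbb E\lceil4r'^2/s^2\rceil\le8m+5\le13m$. $\square$

The amplified noise level is unknown, while $\mathcal A$ needs it as input. The next lemma handles this. Put $\tau^2=\gamma/20$. A *noisy predictor* is $H(b)=\langle\hat x,b\rangle+\tau g$, with an independent standard Gaussian $g$ for each sample. We write $\mathrm{mse}(H)$ for its mean squared error against the label.

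**Lemma 5.2** (Unknown noise level). *Consider a $(k+1)$-sparse instance in dimension $d+1$ with unknown noise level $\sigma'\in[1,\sqrt m]$. From $O_\gamma(n_0+\log m)$ samples one obtains a noisy predictor with $\mathbb E[\sigma'^2/\mathrm{mse}(H)]\ge0.6\gamma$.*

*Proof.* Let $\xi=c_\gamma/n_0$ for a small constant $c_\gamma$. Take the guesses $\sigma_i=(1+\xi)^i$ for $i\ge0$, up to the first one that is at least $\sqrt m$. For each guess, form $\psi_i$ as in Section 3, giving $\sigma_i$ to $\mathcal A$ and clipping at $40\sigma_i/\gamma$. Apply Lemma 3.2 with any $\varepsilon\le\gamma/20$, and let $H_i$ be the resulting noisy predictor. All guesses share the same $n_0+4$ samples.

Consider a guess with $\sigma'\le\sigma_i\le(1+\xi)\sigma'$. If the noise level were $\sigma_i$, Fact A.4 would give $\mathbb E(\psi_i-w)^2\le(1-0.95\gamma)\sigma_i^2$. The two noise distributions have total variation distance at most $\xi$. So the $n_0$ inputs of $\mathcal A$ at the two noise levels can be coupled to agree except with probability $n_0\xi$. We also have $\mathbb E(\psi_i-w)^4=O_\gamma(\sigma'^4)$. At the true noise level, Cauchy–Schwarz therefore gives
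$$\sigma'^{-2}\,\mathbb E(\psi_i-w)^2\le(1+\xi)^2(1-0.95\gamma)+O_\gamma(\sqrt{n_0\xi})\le1-0.9\gamma .$$
Lemma 3.2 adds at most $\gamma/20$ to this bound on the loss. The noise $\tau g$ adds at most $\tau^2=\gamma/20$, since $\sigma'\ge1$. Hence $\mathbb E[\sigma'^2/\mathrm{mse}(H_i)]\ge0.8\gamma$.

Output the candidate with the smallest empirical squared error on $O_\gamma(n_0+\log m)$ fresh samples. Given the candidates, their residuals are centered Gaussians. By Fact A.2 and a union bound, all empirical errors are within a factor $1\pm0.05$ of their means with probability $0.95$. The output thus achieves at least $0.95\cdot\frac{0.95}{1.05}\cdot0.8\gamma\ge0.6\gamma$. $\square$

**The reduction.** Let $n_1=O_\gamma(n_0+\log n)$ be the sample size in Lemma 5.2 for $m=n$. If $n=O_\gamma(n_1)$, output $y$. Otherwise let $\zeta=1+\gamma/4$ and $m_j=\lceil\zeta^j\rceil$.

We build predictors $F_0=0,F_1,\dots,F_J$. Each is a linear function of $a$ plus independent centered Gaussian noise. Its value is computed once per sample and then reused. Round $j$ uses fresh samples and proceeds as follows.

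1. Replace each sample $(a,y)$ by $b=(a,F_j)$ and $r=y-F_j$.
2. Generate $n_1$ amplified samples with $m=m_j$, and obtain $H$ from Lemma 5.2. If this would take more than $130m_jn_1/\gamma$ samples, set $H=\tau g$ instead.
3. Regress $r$ on $H(b)$ by least squares, using $m_j+2$ further unamplified samples. With $\hat\beta$ the resulting coefficient, set $F_{j+1}=F_j+\hat\beta H(a,F_j)$.

Split the $n$ samples into two halves. Run as many rounds $J$ as the sample budgets allow on one half, and predict the other half with $F_J$. Then exchange the roles. Finally, truncate the predictions on each half as in Fact A.3.

*Proof of Theorem 1.4.* Let $s_j^2$ be the mean squared error of $F_j$ against $y$, and let $\ell_j=1-s_j^{-2}$.

**Progress in one round.** Condition on the rounds before $j$, and write $m=m_j$. We have $r=\langle(x^*,-1),b\rangle+w$ with $w$ independent of $b$. So Step 1 produces a $(k+1)$-sparse instance. By Lemma 5.1, the amplified instance is also $(k+1)$-sparse, and $\sigma'^{-2}\ge\ell_j$.

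By Markov's inequality, the budget in Step 2 is exceeded with probability at most $\gamma/10$. Writing $\mathrm{mse}'$ for the error under the amplified law, we have $\sigma'^2/\mathrm{mse}'(H)\in[0,1]$. Lemma 5.2 therefore gives
$$\mathbb E\big[\sigma'^2/\mathrm{mse}'(H)\big]\ge\gamma/2 .$$

Fix $H$. Given the label $r$, its value has a law $N(cr,\nu^2)$ with $\nu\ge\tau$. This conditional law is the same before and after amplification. With $I=c^2/\nu^2$, the Gaussian posterior formula gives
$$\frac1{\mathrm{Var}(r\mid H)}=\frac1{s_j^2}+I,\qquad\frac1{\mathrm{Var}'(r\mid H)}=\frac1{ms_j^2}+I .$$
Since $\mathrm{Var}'(r\mid H)\le\mathrm{mse}'(H)$, we obtain
$$\mathbb EI\ge\frac{\gamma}{2\sigma'^2}-\frac1{ms_j^2}\ge\frac\gamma2\ell_j-\frac1m .$$

Least squares in Step 3 gives $s_{j+1}^2=\mathrm{Var}(r\mid H)(1+X)$. Here $X$ is the ratio of independent $\chi^2_1$ and $\chi^2_{m+2}$ variables, so $\mathbb EX=1/m$. As $\mathrm{Var}(r\mid H)\ge1$, it follows that $\ell_{j+1}\le\ell_j-I+X$. Hence
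$$\mathbb E\ell_{j+1}\le(1-\gamma/2)\,\mathbb E\ell_j+2\zeta^{-j}.$$

**The final error.** Since $\zeta(1-\gamma/2)\le1-\gamma/4$ and $2\zeta\le5/2$, induction gives $\mathbb E\ell_j\le(10/\gamma)\zeta^{-j}$. The first $j$ rounds use $O_\gamma(n_1\zeta^j)$ samples. So $\mathbb E\ell_J=O_\gamma(n_1/n)$.

On the other half, $F_J$ has mean squared error $s_J^2-1$ against the noiseless labels. By Fact A.3, the expected training error after truncation is at most
$$\mathbb E\min(s_J^2-1,16)+O(1/n)\le17\,\mathbb E\ell_J+O(1/n)=O_\gamma(n_1/n).$$

**Removing exact evaluation.** The algorithm accesses the vectors from Lemma 3.2 only through values $\langle\hat x,b\rangle+\tau g$. Counting all candidates and all points, there are $Q=\mathrm{poly}(n)$ such values. We check that, in the exact process, the evaluation guarantee of Lemma 3.2 applies to each of them.

First, $\mathbb Es_{j+1}^2\le2\,\mathbb Es_j^2$ and $J\le n$. So, except with probability $1/n$, all amplified label variances are at most $R'=n^22^{n+1}(1+R)$. We use $R'$ as the signal bound, and $\log R'=O(n+\log R)$.

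Second, consider a candidate from round $j$, and condition on the earlier rounds. Each point $b$ at which it is evaluated is independent of the samples and coins that define it. Here we regard the amplified samples as drawn from an unlimited stream, and the budget only decides whether they are used. The point has covariance $\Gamma'$ or $\Gamma\preceq\Gamma'$. Thus $\mathbb E|b|_*^2\le d+1$ with respect to $\Gamma'$, and $|b|_*^2\le\Lambda^2:=(d+1)/\varepsilon$ except with probability $\varepsilon$.

It follows that, except with probability $1/n+2Q\varepsilon$, every computed value of $\langle\hat x,b\rangle$ is within $\varepsilon$ of the exact one. Gaussians of variance $\tau^2$ whose means differ by at most $\varepsilon$ have total variation distance at most $\varepsilon/\tau$. Coupling the noisy values one at a time, the real and exact processes agree except with probability
$$1/n+Q(2\varepsilon+\varepsilon/\tau).$$
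This is $O(1/n)$ for a suitable $\varepsilon=1/\mathrm{poly}(n)$. After truncation, disagreement adds $O(1/n)$ to the expected training error. All parameters of Lemma 3.2 are polynomially bounded, which gives the running time. $\square$

## A Gaussian facts

**Fact A.1** (see [OD14, Chapter 11]). *Let $\phi=\sum_q\phi_q$ be the Hermite decomposition of a square-integrable function. If $g,g'$ are standard Gaussian vectors with correlation $t$, then $\mathbb E\phi(g)\phi(g')=\sum_qt^q\|\phi_q\|^2$. If $\phi$ has a bounded continuous gradient, then $(\partial_i\phi)_{q-1}=\partial_i\phi_q$ and $\sum_i\|\partial_i\phi_q\|^2=q\|\phi_q\|^2$.*

**Fact A.2** ([Wai19, Example 2.11]). *For $t\in(0,1)$, $\mathbb P(|\chi_N^2/N-1|\ge t)\le2e^{-Nt^2/8}$.*

We also use the identity $\mathbb E[1/\chi^2_N]=1/(N-2)$ for $N\ge3$.

**Fact A.3** (Truncation). *Let $y=\mu+w\in\mathbb R^n$ with $w\sim N(0,\sigma^2I)$. Let $\Pi$ be the projection onto the ball of radius $2\sigma\sqrt n$, and let $\tilde\mu=y-\Pi(y-\hat\mu)$. Then*
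$$\mathbb E\frac{\|\tilde\mu-\mu\|^2}{n\sigma^2}\le\mathbb E\min\Big(\frac{\|\hat\mu-\mu\|^2}{n\sigma^2},16\Big)+O(e^{-n/64}).$$
*In particular, training error $\rho$ with probability $1-\delta$ yields expected training error $\rho+16\delta+O(e^{-n/64})$.*

*Proof.* We have $\|\tilde\mu-\mu\|=\|\Pi(y-\hat\mu)-w\|$. If $w$ lies in the ball, this is at most $\|\hat\mu-\mu\|$ and at most the diameter. Otherwise it is at most $2\|w\|$, and we apply Cauchy–Schwarz and Fact A.2 with $t=1/2$. $\square$

**Fact A.4** (Clipping). *Let $w\sim N(0,\sigma^2)$ and $\mathbb E(X-w)^2\le\rho\sigma^2$, with $\rho\le1\le T$. Then $\mathbb E(\mathrm{clip}_{T\sigma}(X)-w)^2\le(\rho+2/T)\sigma^2$.*

*Proof.* Clipping is $1$-Lipschitz, and $|\mathrm{clip}_{T\sigma}(w)-w|\le w^2/(4T\sigma)$. So the $L^2$ distance is at most $(\sqrt\rho+1/(2T))\sigma$. $\square$

## B Generalization-to-training reduction

**Theorem B.1.** *Let $M\ge3$. If a learner outputs $\hat x$ with $\mathbb E\,\ell(\hat x)\le\rho$ from $n$ samples, then $n+M$ runs of it give expected training error at most $\rho+2/M$ on $n+M$ samples. If it only represents $\hat x$ to a sufficiently small accuracy $\varepsilon=M^{-O(1)}$, the bound is $\rho+3/M$.*

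*Proof.* To denoise sample $i$, hold out $M$ samples that include it, and run the learner on the rest. Let $r\in\mathbb R^M$ be the vector of held-out residuals. Following James and Stein [JS61], output $y_i-\hat w_i$, where
$$\hat w_i=(M-2)\sigma^2r_i/\|r\|^2 .$$
Given $\hat x$, we have $r\sim N(0,s^2I)$ with $\sigma^2/s^2=1-\ell(\hat x)$, and $\mathbb E[w_i\mid r]=\sigma^2r_i/s^2$. By symmetry of the coordinates,
$$\mathbb E\hat w_iw_i=\mathbb E\hat w_i^2=\frac{(M-2)\sigma^4}{Ms^2}.$$
Therefore $\sigma^{-2}\,\mathbb E(\hat w_i-w_i)^2=1-(1-2/M)(1-\ell(\hat x))\le\ell(\hat x)+2/M$.

For a represented vector, evaluate with $\Lambda^2=d/\varepsilon$, add independent $N(0,\varepsilon\sigma^2)$ noise to each prediction, and clip $\hat w_i$ at $6M\sigma$. With exact evaluations, the added noise costs at most $\varepsilon$, and clipping costs at most $1/(3M)$ by Fact A.4. The real and exact noisy predictions can be coupled to agree except with probability $\delta\le M(2\varepsilon+\sqrt\varepsilon)$. By Cauchy–Schwarz, disagreement costs $O(M^2\sqrt\delta)$. These costs sum to at most $1/M$ for a suitable $\varepsilon=M^{-O(1)}$. $\square$

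## C Sharp lower bound from negative-spike sparse PCA

In the problem $\mathrm{NegSPCA}_\theta$ of [BDT24], the samples come either from $N(0,I_{d+1})$ or from $N(0,I_{d+1}-\theta xx^\top)$. The hidden vector has $x_1=-1/\sqrt{k+1}$. Its other coordinates form a uniformly random vector with $k$ non-zero entries, each equal to $\pm1/\sqrt{k+1}$.

**Assumption C.1** ([BDT24]). For fixed $\delta\in(0,0.1]$ and $n=o(\min(d,k^{2-\delta}))$, distinguishing the two cases from $n$ samples with probability $1-o(1)$ takes time $d^{k^{\Omega(1)}}$.

[BDT24] state this for all $\theta\in(0,1)$. We use it only for $\theta=\frac{R(k+1)}{1+R(k+1)}$. The case $R=1$ is the value used in their reduction.

**Theorem C.2.** *Fix $R,\gamma>0$, and let $n$ be as in Assumption C.1. Under that assumption, no polynomial-time algorithm has expected training error at most $\frac R{1+R}-\gamma$ on all $k$-sparse instances with SNR at most $R$. The estimate $\hat\mu=\frac R{1+R}y$ has expected training error at most $\frac R{1+R}$ on all of them.*

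*Proof.* The error of $\hat\mu$ is at most $(R+R^2)/(1+R)^2=R/(1+R)$.

For the lower bound, take the first coordinate as the label, as in [BDT24]. In the spiked case the precision matrix is $I+R(k+1)xx^\top$. So we obtain a $k$-sparse instance with $\sigma^2=1/(1+R)$. The label has variance at most $1$, and hence the SNR is at most $R$.

Suppose that the algorithm exists. Theorem 3.1 with $\varepsilon\le\gamma/2$ gives a predictor with $\mathbb E[\sigma^2/\mathrm{mse}]\ge\sigma^2+\gamma/2$. This ratio is at most $1$, so it is at least $\sigma^2+\gamma/4$ with probability at least $\gamma/4$. In that case $\mathrm{mse}\le1/(1+\gamma/4)=:1-2c$.

Let $N\to\infty$ slowly enough that $N(n+4+N)=o(\min(d,k^{2-\delta}))$. Build $N$ independent predictors with $\varepsilon=N^{-3}$. Test each on $N$ fresh samples, using $\Lambda^2=dN^3$. Declare a spike if some empirical squared error is at most $1-c$.

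In the spiked case, with probability $1-o(1)$, some predictor has $\mathrm{mse}\le1-2c$ and all evaluations are accurate. By Fact A.2 the test then accepts with probability $1-o(1)$.

In the null case, the test labels are standard Gaussians independent of the predictions. Each empirical error therefore stochastically dominates $\chi_N^2/N$, and the test accepts with probability at most $2Ne^{-Nc^2/8}=o(1)$.

The test runs in polynomial time, which contradicts Assumption C.1. $\square$
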